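# Limits on the Hardness of Deceptive Certificate Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Merlin-Arthur classifier can be complete and sound while exchanging uninformative certificates, provided the dataset has a large Asymmetric Feature Correlation (AFC). Wäldchen showed that optimising such a deception is hard even when every certificate occurs in at most two out-class datapoints. We determine almost exactly how much AFC this barrier can hide on such datasets.

Let $n$ be the number of out-class datapoints and $m$ the number of certificates. Under the Dense-vs-Random conjecture, a constant AFC cannot be distinguished from an AFC of $n^{0.171}$, or of $m^{1/8-\epsilon}$. Our main result is that little more can be hidden. A deterministic polynomial-time algorithm realises the AFC up to a factor $O(\min\{n^{0.179},m^{0.147}\})$. Up to logarithms, it minimises the soundness error of a deceptive protocol within the same factor. It also improves the approximation ratio for Min-Rep from $\tilde O(n^{1/3})$ to $O(n^{0.179})$.

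**Keywords:** Merlin-Arthur classifiers, Formal Interpretability, Log-density, Min-Rep

## 1 Introduction

An explanation helps an auditor only if the owner of the classifier cannot choose it at will. Merlin-Arthur classifiers [10] are designed to limit this freedom. A prover, Merlin, extracts a certificate from a datapoint, and a verifier, Arthur, decides from the certificate alone whether the datapoint belongs to the class. The auditor measures how often in-class datapoints are accepted (*completeness*) and how often out-class datapoints have no acceptable certificate (*soundness*).

### 1.1 Asymmetric Feature Correlation

These measurements concern the accepted certificates as a set. Each single certificate may still be uninformative if the set is spread over many in-class datapoints and concentrated on few out-class ones. The AFC quantifies this effect and enters the precision guarantee of [10].

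Wäldchen [9] argued that a large AFC is computationally hard to use. Under the Dense-vs-Random conjecture, he proved that maximising Merlin's imprecision is hard to approximate within $m^{1/8-\epsilon}$. Every certificate in that reduction occurs in at most two out-class datapoints, and we say that such instances have *width two*. For the problem DCS2 of minimising the soundness error, he obtained a factor $m^{1/4-\epsilon}$ from a hypergraph conjecture and instances of large width.

He also asked for two further results: a direct proof that it is hard to make Merlin much less precise than Arthur, and an algorithm that marks the limit of such hardness. We supply both for width two.

### 1.2 Covering with Pairs

At width two, deception is a form of Red-Blue Set Cover [2] with two red elements per set. This problem contains Min-Rep, a minimisation version of Label Cover. The best earlier ratios we know of are $\tilde O(n^{1/3})$ for Min-Rep, by Charikar, Hajiaghayi and Karloff [3], and $\tilde O(m^{1/3})$ for Red-Blue Set Cover, by Chlamtáč, Makarychev and Vakilian [6]. The exponents compare as follows.

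| Parameter | Conditional lower bound | Our algorithm | Earlier algorithms |
|---|---|---|---|
| $n$ | $3-2\sqrt2\approx0.1716$ | $\approx0.1782$ | $1/3$ (Min-Rep) |
| $m$ | $1/8$ | $\approx0.1464$ | $1/3$ |

The log-density method [1] attains the exponent $3-2\sqrt2$ for Smallest $m$-Edge Subgraph [4]. There, every additional edge is progress. In our setting, the edges of a dense subgraph may all serve the same in-class datapoint, so finding one is not enough. For the maximisation version of Label Cover, the method reaches its threshold on semi-random instances [7].

We take the idea of guessing a vertex and walking outwards from [1], and the use of sampling and greedy selection from [3]. The new ingredient is a chain of subgraphs, each locally optimal for a different potential. It shows that sampling cannot fail on all of them.

## 2 Graph Theoretic Formulation

We use the model of [9]. A *certificate-selection instance* (CSI) is a graph that joins certificates $C$ to in-class datapoints $D_1$ and out-class datapoints $D_{-1}$. Every in-class datapoint has a certificate. Put $m=|C|$, $n=|D_{-1}|$ and $D=D_1\cup D_{-1}$. We write $N^+$ and $N^-$ for neighbourhoods in $D_1$ and $D_{-1}$. The *width* is $\max_{\phi\in C}|N^-(\phi)|$.

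A prover $M$ maps each $x\in D_1$ to a certificate $M(x)\in N(x)$. A verifier $A$ accepts a set $F\subseteq C$. The completeness is the fraction of $x\in D_1$ with $M(x)\in F$, and the soundness error is $|N^-(F)|/n$. The precisions are

$$\mathrm{Pr}(\phi)=\frac{|N^+(\phi)|}{|N(\phi)|},\qquad \mathrm{Pr}(A)=\frac{|N^+(F)|}{|N(F)|},\qquad \mathrm{Pr}(M)=\frac1{|D_1|}\sum_{x\in D_1}\mathrm{Pr}(M(x)).$$

After cancelling a factor $|N^+(F)|$, the definition of the AFC in [9] reads as follows.

**Definition 2.1 (AFC).** The AFC $\kappa$ is the maximum, over all $F\subseteq C$ with $N^-(F)\neq\emptyset$, of

$$\kappa(F)=\frac{1}{|N^-(F)|}\sum_{x\in N^+(F)}\ \max_{\phi\in F\cap N(x)}\frac{|N^-(\phi)|}{|N^+(\phi)|}.$$

**Definition 2.2 (DCS2 [9]).**

- *Given:* A CSI and $\epsilon_c,q\in[0,1]$ for which the task is feasible.
- *Task:* Minimise the soundness error over all $(A,M)$ with completeness at least $1-\epsilon_c$ and $\mathrm{Pr}(M)\le1-q$.

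### 2.1 Deception as a Covering Problem

We will reduce both problems to the following one.

**Definition 2.3 (Pair-cover instance).** An instance consists of a set $V$ of $n$ vertices, a set $E\subseteq V\times V$ of at most $m$ pairs, and *items* $b$. Each item has a rational weight $w_b>0$ and a set $E_b\subseteq E$. We say that $(X,Y)$ *covers* $b$ if $E_b$ meets $X\times Y$. The total weight covered is $\mathrm{val}(X,Y)$, and $\mathrm{val}(T)=\mathrm{val}(T,T)$.

We view $E$ as a simple bipartite graph whose sides 1 and 2 are copies of $V$. Min-Rep is a special case of finding a smallest $T$ that covers all items, with the super-edges as items.

## 3 Inapproximability Bounds

In the graph reduction of [9], the AFC equals the largest average degree of a subgraph, which is computable in polynomial time. To hide the AFC itself, we combine that gadget with the random colouring used in [6].

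**Dense-vs-Random conjecture** ([1, 4]; see [5, Conjecture 1.4]). Fix $0<\gamma<1$ and a sufficiently small $\zeta>0$, and let $k\le\sqrt n$. No randomised polynomial-time algorithm distinguishes, with high probability, $G(n,n^{\gamma-1})$ from an arbitrary $n$-vertex graph that has a $k$-vertex subgraph of average degree at least $k^{\gamma-\zeta}$.

**Theorem 3.1.** *Assume the conjecture, fix $\epsilon>0$, and let $R=n^{3-2\sqrt2-\epsilon}$ or $R=m^{1/8-\epsilon}$. There is a constant $K$ such that no polynomial-time algorithm distinguishes between the following CSIs of width two.*

1. *$\kappa\le K$, and every protocol of completeness 1 has $1-\mathrm{Pr}(M)\le K(1-\mathrm{Pr}(A))$.*
2. *$\kappa\ge R$, and some protocol of completeness 1 has $\mathrm{Pr}(M)=\frac12$ and $1-\mathrm{Pr}(A)\le1/R$.*

*Moreover, DCS2 cannot be approximated within $R$ at width two.*

*Proof.* For the first choice of $R$, take $\gamma=\sqrt2-1$ and $k=\lfloor n^{\gamma}\rfloor$. For the second, take $\gamma=1/3$ and $k=\lfloor\sqrt n\rfloor$. Put $p=n^{\gamma-1}$ and $L=\lfloor k^{1+\gamma-2\zeta}\rfloor$. In both cases $k^{1+\gamma}\le1/p$, so $Lp\le n^{-\zeta/2}$. We may assume that the input graph has at most $n^{1+\gamma}$ edges, since otherwise we can declare it non-random.

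Its vertices become the out-class datapoints. For each of $L$ colours, create two in-class datapoints and one certificate adjacent to just these two. Colour the edges independently and uniformly. Each edge becomes a certificate adjacent to its endpoints and to the two datapoints of its colour, so it has precision $\frac12$. If the edges in $F$ have $t$ colours and $v$ endpoints, then $\kappa(F)=2t/v$.

*Random case.* Let $c=\lceil4/\zeta\rceil$. The probability that some $v\le L$ vertices span at least $cv$ edges is at most

$$\sum_{v=1}^{L}n^v\Big(\frac{\mathrm e\,vp}{2c}\Big)^{cv}\le\sum_{v\ge1}n^{-v}=o(1).$$

Outside this event, every $F$ has $v\ge t/c$, so $\kappa\le2c$. At completeness 1 we also have $1-\mathrm{Pr}(M)\le t/(2L)$ and $1-\mathrm{Pr}(A)=v/(2L+v)\ge t/(3cL)$. Thus case 1 holds with $K=2c$.

*Dense case.* The dense subgraph has at least $Lk^\zeta/2$ edges, so it contains every colour with high probability. Arthur accepts exactly these edges and Merlin sends them. Then $\kappa\ge2L/k$, $\mathrm{Pr}(M)=\frac12$ and $1-\mathrm{Pr}(A)\le k/(2L)$.

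Now $L/k=\Omega(k^{\gamma-2\zeta})$. For our two choices, $k^\gamma$ is $\Theta(n^{3-2\sqrt2})$ and $\Theta(n^{1/6})=\Omega(m^{1/8})$, respectively. Hence $L/(ck)>R$ for small $\zeta$ and large $n$, which gives case 2.

Finally, DCS2 with $\epsilon_c=0$ and $q=\frac12$ forces Arthur to accept an edge of every colour. This costs at least $L/c$ out-class datapoints in the random case and at most $k$ in the dense case. ∎

## 4 Approximability Bounds

The exponents in Theorem 3.1 cannot be raised beyond

$$\alpha=\frac1{3+2\sqrt2\cos(\pi/8)}=0.17815\ldots\qquad\text{and}\qquad\beta=\frac1{4+2\sqrt2}=0.14644\ldots$$

**Theorem 4.1.** *For every fixed $\epsilon>0$ there are $\rho=O(\min\{n^{\alpha+\epsilon},m^{\beta+\epsilon}\})$ and deterministic polynomial-time algorithms that*

1. *find, in a CSI of width two, a set $F$ with $\kappa(F)\ge\kappa/(2\rho)$;*
2. *approximate DCS2 at width two within $O(\rho\log^2|D|)$;*
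3. *approximate Min-Rep with $n$ vertices and $m$ edges within $O(\rho\log n)$.*

All three follow from one statement about pair-cover instances.

**Theorem 4.2.** *For such a $\rho$, one can compute in deterministic polynomial time sets $T_1,\dots,T_n\subseteq V$ with $|T_t|\le2t$ and the following property. For every nonempty $T^*\subseteq V$ there is a $t\le\rho|T^*|$ with*

$$\frac{\mathrm{val}(T_t)}{t}\ge\frac{\mathrm{val}(T^*)}{\rho\,|T^*|}.$$

We delete vertices that occur in no pair, so that $n\le2m$, and set $\rho=n^\epsilon\min\{n^\alpha,m^\beta\}$. Let $\delta$ be sufficiently small in terms of $\epsilon$, with $1/\delta$ an integer, and let $\eta=\delta^4$. We assume that $n$ is large in terms of $\delta$. For bounded $n$, we can take $\rho=n$ and $T_n=V$.

In Sections 4.1–4.4, $\log$ has base $n$ and the constants in $O(\cdot)$ are absolute.

### 4.1 The Algorithm

For $U\subseteq E$ and $k\in\{1,2\}$, let $V_k(U)$ be the set of endpoints of $U$ on side $k$.

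**Sampling.** If $|X|\le t$, the only *$t$-sample* of $X$ is $X$ itself, and its *rate* is $p=1$. Otherwise, embed $X$ in $\mathbb Z_P$ for a prime $P\in[|X|,2|X|]$. The $t$-samples are then the sets

$$\{x\in X:(ux+v)\bmod P<t\},\qquad u,v\in\mathbb Z_P,\ u\ne0,$$

and the rate is $p=t/P\ge t/(2|X|)$. Every sample has at most $t$ elements. For random $u,v$, it contains a given element with probability $p$, and two given elements with probability at most $p^2$.

**Pruning.** Fix a threshold $\theta>0$. Given $U$ and $t$, let $p_1,p_2$ be the rates for $V_1(U),V_2(U)$. For each item $b$, greedily choose a maximal $F_b\subseteq E_b\cap U$ subject to three caps:

- degrees on side 1 are at most $\lceil1/p_2\rceil$;
- degrees on side 2 are at most $\lceil1/p_1\rceil$;
- $|F_b|\le\lceil1/(p_1p_2)\rceil$.

Define

$$P_t(U)=\Big\{e\in U:\sum_{b:\,e\in F_b}w_b\ge\theta/2\Big\}.$$

**Subgraphs.** Let $\mathcal U_0$ consist of $E$ and all single edges. The family $\mathcal U_{c+1}$ consists of $\mathcal U_c$ and the following graphs, for all $U,W\in\mathcal U_c$:

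- the pruned graphs $P_t(U)$ for $t\le n$;
- the graphs $U[W]_k$ of all edges of $U$ whose endpoint on side $k$ lies in $V_k(W)$;
- the graphs $U^{r,r'}$ of all edges of $U$ whose endpoints have $U$-degrees in $[2^r,2^{r+1})$ on side 1 and in $[2^{r'},2^{r'+1})$ on side 2.

For constant $c$, the family $\mathcal U_c$ can be listed in polynomial time. The analysis will fix a constant $c^*=c^*(\delta)$.

**Output.** The algorithm tries every power of two $\theta$ between half the least weight and the total weight, every $U\in\mathcal U_{c^*}$ and every $t\le n$.

For each $t$-sample $Y$ of $V_2(U)$, it chooses a set $X$ of $t$ vertices by the greedy algorithm for maximum coverage. This attains at least half the largest possible value of $\mathrm{val}(X,Y)$ [8]. It records $X\cup Y$ as a candidate for $T_t$, and does the same with the sides exchanged. The endpoints of each edge form a further candidate for $T_1$, and $V$ is a candidate for $T_n$. Each $T_t$ is its best candidate.

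### 4.2 What Failure Reveals

Suppose that Theorem 4.2 fails for $T^*$, and put $\Gamma=\mathrm{val}(T^*)/(\rho|T^*|)>0$. Since $V$ is a candidate, $\rho|T^*|<n$. For all $t\le\rho|T^*|$ and $|X|,|Y|\le t$, we have

$$\mathrm{val}(X,Y)<2\Gamma t\tag{1}$$

whenever $X$ or $Y$ is a $t$-sample of the corresponding side of a graph in $\mathcal U_{c^*}$.

Assign each item covered by $T^*$ to one of its edges in $T^*\times T^*$. Edges that receive weight below $\mathrm{val}(T^*)/(2n^2)$ account for at most half the value. Sorting the others into dyadic classes gives a power of two $\theta$ and a set $S^*\subseteq E\cap(T^*\times T^*)$. Each edge of $S^*$ receives weight at least $\theta$, and

$$\mathrm{val}(T^*)/O(\ln n)\le\theta|S^*|\le\mathrm{val}(T^*).\tag{2}$$

We fix this $\theta$ and define $\xi$ by $n^\xi=96\,\Gamma/\theta$. Since $\theta\le\mathrm{val}(T_1)<\Gamma$, we have $\xi>0$.

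A *state* is a pair $(S,U)$ with $\emptyset\ne S\subseteq S^*\cap U$ and $U\subseteq E$. Here $U$ is a graph that the algorithm will list, and $S$ is a part of the unknown solution inside it. The state is *rich* if $S$ has average degree at least $n^\xi$ on both sides. Isolated vertices are never counted.

**Lemma 4.3.** *If $(S,U)$ is rich and $U\in\mathcal U_{c^*}$, then for some $t\le n$,*

$$|S\cap P_t(U)|\ge\frac{|S|}2\qquad\text{and}\qquad|P_t(U)|\le\frac{3\,n^{2\xi}\,|V_1(U)|\,|V_2(U)|}{|S|}.$$

*Proof.* Let $t=\lfloor|S|n^{-\xi}\rfloor$. Richness gives $t\ge|V_k(S)|\ge1$ for both $k$. Also $96\,\Gamma t\le\theta|S|$, so $t\le\rho|T^*|$ by (2).

If $|V_1(U)|\le t$, then $\mathrm{val}(V_1(U),V_2(S))\ge\theta|S|$ contradicts (1). The same holds for side 2. Hence $p_k\ge t/(2|V_k(U)|)$ for both $k$.

Let $X,Y$ be independent random $t$-samples of the two sides of $U$, and let $Z_b=|F_b\cap(X\times Y)|$. Two edges of $F_b$ are equal, share one endpoint on side 1, share one endpoint on side 2, or are disjoint. By the caps, each of these four cases contributes at most $\mathbb EZ_b$ to $\mathbb EZ_b^2$. Therefore

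$$\mathbb P[Z_b>0]\ge\frac{(\mathbb EZ_b)^2}{\mathbb EZ_b^2}\ge\frac{p_1p_2|F_b|}4.\tag{3}$$

Summing with weights $w_b$ and using (1) gives $2\Gamma t\ge p_1p_2\,\theta\,|P_t(U)|/8$. Thus $|P_t(U)|\le|S|/(6p_1p_2)$. The second claim follows because $t\ge|S|n^{-\xi}/2$.

Now let $e\in S\setminus P_t(U)$. Among the items assigned to $e$, those with $e\notin F_b$ have total weight at least $\theta/2$. For each such item, one of the caps prevents adding $e$ to $F_b$.

- If it is the size cap, then $(X,Y)$ covers $b$ with probability at least $\frac14$, by (3).
- If it is the cap on side 1, consider the number of $F_b$-neighbours in $Y$ of that endpoint of $e$. It has mean $z\ge1$ and second moment at most $z+z^2$. So $(V_1(S),Y)$ covers $b$ with probability at least $\frac12$.
- If it is the cap on side 2, the same holds for $(X,V_2(S))$.

Inequality (1) applies to all three pairs, and different edges are assigned disjoint sets of items. Hence $\frac\theta8|S\setminus P_t(U)|\le6\Gamma t\le\theta|S|/16$, which is the first claim. ∎

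### 4.3 A Chain of Stable States

For a nonempty $G\subseteq E$, we measure size, side lengths, degrees and sparsity by

$$\ell(G)=\log|G|,\qquad h_k(G)=\log|V_k(G)|,\qquad d_k=\ell-h_k,\qquad s=h_1+h_2-\ell.$$

All of them lie in $[0,2]$, and

$$\ell=s+d_1+d_2,\qquad h_1=s+d_2,\qquad h_2=s+d_1.\tag{4}$$

A state $(S,U)$ is *regular* if, on each side, all degrees of $S$ are within a factor $n^\eta$ of their average, and all degrees of $U$ are at most $n^\eta$ times their average. States are ordered by inclusion in both components.

**Lemma 4.4.** *Every state $(S,U)$ with $U\in\mathcal U_c$ contains a regular state $(S',U')$ with $|S'|\ge n^{-\eta}|S|$ and $U'\in\mathcal U_{c+5/\eta}$.*

*Proof.* There are $B=\lfloor\log_2n\rfloor+1$ dyadic degree classes. Replace $U$ by the graph $U^{r,r'}$ that contains the most edges of $S$, and intersect $S$ with it. Repeat until a round has $|U^{r,r'}|\ge2n^{-\eta}|U|$. Every earlier round shrinks $U$ by a factor of at least $n^{\eta/2}$, so there are at most $5/\eta$ rounds.

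In the last round, side 1 retains at most $|U|/2^r$ vertices. Their new average degree is at least $2^{r+1}n^{-\eta}$, and their maximum degree is below $2^{r+1}$. Side 2 is the same. This defines $U'$.

Next take the largest class $S^{r,r'}$ of the current $S$, which has at least $|S|/B^2$ edges. Repeatedly delete vertices of degree below $2^r/(4B^2)$ on side 1 or below $2^{r'}/(4B^2)$ on side 2. This removes at most $|S|/(2B^2)$ edges. On each side, the remaining degrees are within a factor $8B^2\le n^\eta$ of each other. In total, $S$ has shrunk by a factor of at most $2B^{2+10/\eta}\le n^\eta$. ∎

Let $J=\delta^{-2}$. For $0\le j\le J$, put

$$\lambda_j=\tfrac32+j\delta\le2/\delta,\qquad\Psi_j(S,U)=\lambda_j\,\ell(S)-\ell(U).$$

We say that $(S,U)$ *resists* $W\subseteq U$ *at level $j$* if $S\cap W=\emptyset$ or

$$\ell(U)-\ell(W)\le\lambda_j\big(\ell(S)-\ell(S\cap W)\big)+3\delta^3.\tag{5}$$

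That is, restricting the state to $W$ raises $\Psi_j$ by at most $3\delta^3$.

**Lemma 4.5.** *For each $j\le J$ there is a constant $c_j=c_j(\delta)$ with the following property. Every regular state $Q=(S,U)$ with $U\in\mathcal U_c$ contains regular states $Q_0\subseteq\dots\subseteq Q_j$, where $Q_i=(S_i,U_i)$ and $U_i\in\mathcal U_{c+c_j}$, such that:*

1. *$\Psi_j(Q_j)\ge\Psi_j(Q)$, and $\Psi_{i-1}(Q_{i-1})\ge\Psi_{i-1}(Q_i)$ for $1\le i\le j$.*
2. *At level $i$, the state $Q_i$ resists all $P_t(U_i)$ and all $U_i[U_i[\{e\}]_1]_2$ with $e\in U_i$. If $i\ge1$, it also resists $U_i[U_{i-1}]_1$ and $U_i[U_{i-1}]_2$.*

*Proof.* We use induction on $j$. Start with $Q_j=Q$. If $j\ge1$, obtain $Q_0,\dots,Q_{j-1}$ by applying the induction hypothesis to $Q_j$. If $Q_j$ resists all the listed graphs, we are done.

Otherwise, restrict $Q_j$ to a graph that it does not resist, apply Lemma 4.4, and start again from the resulting state. Regularisation lowers $\Psi_j$ by at most $\lambda_j\eta\le2\delta^3$, so each restart raises $\Psi_j$ by at least $\delta^3$.

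Since $-2\le\Psi_j\le4/\delta$, there are $O(\delta^{-4})$ restarts. Each raises the index of the family $\mathcal U$ by at most $c_{j-1}+2+5/\eta$, where $c_{-1}=0$. ∎

Apply Lemma 4.4 to $(S^*,E)$, and then Lemma 4.5 with $j=J$. All graphs $U_j$ of the resulting chain lie in $\mathcal U_{c^*}$ for $c^*=5/\eta+c_J$. The chain depends on $T^*$, but the algorithm lists all its graphs without knowing $T^*$.

### 4.4 Summing Along the Chain

Let $a_{k,j}=d_k(S_j)-\xi$, so that $Q_j$ is rich exactly when $a_{1,j},a_{2,j}\ge0$. Lemma 4.4 and the first part of Lemma 4.5 give $\ell(S_J)\ge\ell(S^*)-\eta-2/\lambda_J\ge\ell(S^*)-3\delta$. As $V_k(S_J)\subseteq T^*$, inequality (2) yields

$$a_{k,J}\ge\log\frac{\rho\,\theta|S^*|}{96\,\mathrm{val}(T^*)}-3\delta\ge\log\rho-4\delta>0.\tag{6}$$

We will show that $U_J$ is too small to allow this.

Write $\Delta_jf(S)=f(S_j)-f(S_{j-1})$, and likewise for $U$. Our error terms are $\zeta_0=\delta^3$ and $\zeta_j=\delta^3+\delta\,\Delta_j\ell(S)$ for $j\ge1$. They are positive and sum to $O(\delta)$.

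**Step 1: Local inequalities.** For a rich $Q_j$, apply (5) to the graph $P_t(U_j)$ of Lemma 4.3. This gives $s(U_j)\ge\ell(S_j)-2\xi-O(\delta^3)$, which by (4) means

$$g_j:=s(U_j)-s(S_j)\ge a_{1,j}+a_{2,j}-O(\delta^3).\tag{7}$$

For any $j$, take $e\in S_j$ and $W=U_j[U_j[\{e\}]_1]_2$. This graph consists of all edges at the neighbours of one vertex. By regularity,

$$\ell(W)\le d_1(U_j)+d_2(U_j)+2\eta,\qquad \ell(S_j\cap W)\ge d_1(S_j)+d_2(S_j)-2\eta.$$

So (4) and (5) give

$$s(U_j)\le\lambda_j\,s(S_j)+O(\delta^3).\tag{8}$$

For $j\ge1$ and $W=U_j[U_{j-1}]_k$, regularity gives

$$\ell(W)\le h_k(U_{j-1})+d_k(U_j)+\eta,\qquad \ell(S_j\cap W)\ge h_k(S_{j-1})+d_k(S_j)-\eta.$$

Hence (5) implies $\Delta_jh_k(U)\le\lambda_j\Delta_jh_k(S)+O(\delta^3)$. The first part of Lemma 4.5 says that $\Delta_j\ell(U)\ge(\lambda_j-\delta)\Delta_j\ell(S)$. Combining the two, we get

$$\Delta_js(U)\le\lambda_j\,\Delta_js(S)+O(\zeta_j),\tag{9}$$

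$$\Delta_jd_k(U)\ge\lambda_j\,\Delta_jd_k(S)-O(\zeta_j).\tag{10}$$

**Step 2: Sparsity.** Let $i$ be the least index such that $Q_i,\dots,Q_J$ are all rich. It exists by (6). Put $x_{k,i}=a_{k,i}$, and $x_{k,j}=\Delta_jd_k(S)$ for $j>i$. Then $\sum_{j\ge i}x_{k,j}=a_{k,J}$. Moreover $x_{k,j}\ge-\eta$, because the average degree of $S_{j-1}$ is at most the maximum degree of $S_j$ on the same side.

The numbers $\mu_j=\lambda_j/(\lambda_j-1)$ decrease from $\mu_0=3$. Rearranging (8) and (9) gives

$$s(U_i)\ge\mu_ig_i-O(\zeta_i),\qquad \Delta_js(U)\ge\mu_j(g_j-g_{j-1})-O(\zeta_j).$$

Summation by parts yields

$$s(U_J)\ge\sum_{j=i}^{J-1}(\mu_j-\mu_{j+1})g_j+\mu_Jg_J-O(\delta).$$

The coefficients are nonnegative and sum to at most 3. We can therefore insert (7) and undo the summation by parts:

$$s(U_J)\ge\sum_{j\ge i}\mu_j(x_{1,j}+x_{2,j})-O(\delta).\tag{11}$$

**Step 3: Degrees.** By (10),

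$$d_k(U_J)\ge d_k(U_i)+\sum_{j>i}\lambda_jx_{k,j}-O(\delta).\tag{12}$$

Since $S_i\subseteq U_i$, the state $Q_i$ is regular and $\xi>0$, we have

$$d_k(U_i)\ge x_{k,i}-\eta\qquad(k=1,2).\tag{13}$$

If $i\ge1$, then $Q_{i-1}$ is not rich. Inequalities (6)–(13) are symmetric in the two sides, so we may assume $a_{2,i-1}<0$. Then (10) improves (13) on side 2:

$$d_2(U_i)\ge\Delta_id_2(U)\ge\lambda_ix_{2,i}-O(\zeta_i).\tag{14}$$

**Step 4: Weighting.** For $\omega_1,\omega_2\in[0,1]$, inequalities (11)–(14) give

$$(s+\omega_1d_1+\omega_2d_2)(U_J)\ge\sum_{k=1}^2\sum_{j\ge i}y_{k,j}\,x_{k,j}-O(\delta).\tag{15}$$

Here $y_{k,j}=\mu_j+\omega_k\lambda_j$, except that $y_{1,i}=\mu_i+\omega_1$ and, if $i=0$, also $y_{2,0}=3+\omega_2$.

By the AM-GM inequality, $\mu_j+\omega\lambda_j\ge(1+\sqrt\omega)^2$. Also $3+\omega\ge(1+\sqrt\omega)^2$ for $\omega\le1$. So $y_{k,j}\ge(1+\sqrt{\omega_k})^2$, except possibly for $y_{1,i}$ with $i\ge1$. In that case, for every $j\ge i$,

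$$y_{1,i}+y_{2,j}\ge2\mu_j+\omega_1+\omega_2\lambda_j\ge2+\omega_1+\omega_2+2\sqrt{2\omega_2}.$$

Consequently

$$\min_jy_{1,j}+\min_jy_{2,j}\ \ge\ \Lambda:=2+\omega_1+\omega_2+2\min\{\sqrt{\omega_1}+\sqrt{\omega_2},\ \sqrt{2\omega_2}\}.$$

Because $x_{k,j}\ge-\eta$, replacing each $y_{k,j}$ in (15) by its minimum over $j$ costs at most $O(J\eta/\delta)=O(\delta)$. With (6), we conclude that

$$(s+\omega_1d_1+\omega_2d_2)(U_J)\ge\Lambda\log\rho-O(\delta).$$

We use this twice, evaluating the left side by (4).

- For $\omega_1=\omega_2=1$, the left side is $\ell(U_J)\le\log m$, and $\Lambda=1/\beta$.
- For $\omega_1=\sin^2\frac\pi8$ and $\omega_2=\cos^2\frac\pi8$, the left side is $\omega_1h_2(U_J)+\omega_2h_1(U_J)\le1$. Since $\sin\frac\pi8+\cos\frac\pi8=\sqrt2\cos\frac\pi8$, we have $\Lambda=1/\alpha$.

Thus $\log\rho\le\min\{\alpha,\beta\log m\}+O(\delta)$. By definition, $\log\rho=\min\{\alpha,\beta\log m\}+\epsilon$. For small $\delta$ this is a contradiction, which proves Theorem 4.2. ∎

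### 4.5 Back to Certificates

*Proof of Theorem 4.1.* Let $V=D_{-1}$, and represent a certificate with $N^-(\phi)=\{u,v\}$ by one pair $(u,v)$, allowing $u=v$. It suffices to consider verifiers that accept $F_T=\{\phi:N^-(\phi)\subseteq T\}$ for some $T\subseteq V$.

Consider any function of $T$ that sums, over $x\in D_1$, the largest nonnegative score of a certificate in $F_T\cap N(x)$, or 0 if there is none. Up to its value at $T=\emptyset$, it has the form $\mathrm{val}(T)$. Indeed, for each $x$ and each positive score, create an item covered by the certificates of $x$ that reach this score. Its weight is the gap to the next lower score, or to 0. Items already covered by $F_\emptyset$ are dropped.

*Part 1.* The numerator of $\kappa(F_T)$ is such a function and vanishes at $T=\emptyset$. Hence $\kappa=\max_T\mathrm{val}(T)/|T|$. Since $\kappa(F_{T_t})\ge\mathrm{val}(T_t)/(2t)$ whenever this value is positive, Theorem 4.2 gives the claim.

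*Greedy covering.* Suppose that $T^*\ne\emptyset$ reaches a target value, and guess $|T^*|$. Repeatedly apply Theorem 4.2 to the uncovered items, and add the set $T_t$ with $t\le\rho|T^*|$ that maximises $\mathrm{val}(T_t)/t$. Each step multiplies the remaining deficit by at most $1-t/(\rho|T^*|)$.

Once the deficit is below the least weight $w_{\min}$, at most one further pair removes it. The target is therefore reached exactly with

$$O\big(\rho\,|T^*|\,(1+\ln(\mathrm{val}(T^*)/w_{\min}))\big)\tag{16}$$

vertices. Taking unit weights proves Part 3.

*Part 2.* Let $u(\phi)=1-\mathrm{Pr}(\phi)$ and $u_x=\max_{\phi\in N(x)}u(\phi)$. Let $z_x(T)$ be the least value of $u_x-u(\phi)$ over $\phi\in F_T\cap N(x)$, or $|D|$ if there is no such $\phi$.

Merlin must convince Arthur on $c=\lceil(1-\epsilon_c)|D_1|\rceil$ datapoints and is unconstrained on the others. So $F_T$ is feasible exactly when the $c$ smallest numbers $z_x(T)$ sum to at most $H=\sum_xu_x-q|D_1|$.

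Let $\Theta$ consist of $|D|$ and all the differences $u_x-u(\phi)$ with $\phi\in N(x)$. The sum of the $c$ smallest $z_x(T)$ equals

$$\max_{\tau\in\Theta}\big(c\tau-f_\tau(T)\big),\qquad\text{where}\quad f_\tau(T)=\sum_{x\in D_1}\max\{\tau-z_x(T),0\}.$$

Feasibility thus means $f_\tau(T)\ge c\tau-H$ for all $\tau\in\Theta$. We first test $T=\emptyset$, so assume that an optimal $T^*$ is nonempty.

Each $f_\tau$ is a function of the kind considered above and is at most $|D|^2$. The elements of $\Theta$ have denominators at most $|D|^2$. Hence $|\Theta|=O(|D|^4)$ and all item weights are at least $|D|^{-4}$. By (16), we can satisfy any one constraint by adding $O(\rho|T^*|\log|D|)$ vertices.

Since $c\tau-f_\tau(T)$ is concave in $\tau$, the violated constraints form an interval of $\Theta$. This interval can only shrink as $T$ grows, so satisfying its median at least halves it. After $O(\log|D|)$ phases, $F_T$ is feasible. ∎

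## 5 Discussion and Outlook

At width two, the computational barrier can conceal an AFC of $n^{0.171}$. It cannot conceal an AFC of $n^{0.18}$, since a polynomial-time duo then finds certificates that realise a polynomially large correlation. Likewise, the factor $m^{1/4-\epsilon}$ for DCS2 in [9] requires width greater than two.

Our bounds do not quite meet. The loss comes from (13), which at the last rich state lacks the factor $\lambda_i$ on one side. With that factor, Step 4 would give exactly the exponents $3-2\sqrt2$ and $1/8$. We have not been able to close this gap.

The algorithm says nothing about larger width, or about maximising Merlin's imprecision under a strict soundness budget. The degree of its polynomial running time also grows very quickly as $\epsilon$ decreases. It therefore limits what hardness proofs can achieve, but is not a practical attack. Finally, the classes in Theorem 3.1 are imbalanced. Duplicating the in-class datapoints would preserve the AFC but change the precisions.

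## 6 Conclusion

For certificates that occur in at most two out-class datapoints, we showed that it is conditionally hard to make Merlin much less precise than Arthur. We also showed that this hardness can be improved only slightly. In terms of the number of out-class datapoints, the approximation exponents of the AFC and of DCS2 lie between $0.1715$ and $0.1782$. The upper bound is unconditional and holds for Min-Rep as well.
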